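# The Complexity of Experimentation in a Duopoly with Dependent Arms

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study two firms that compete in unrestricted prices for a consumer, where every trade yields a positive reward and a public binary signal about one binary state. Earlier work reduces the cautious Markov equilibria of this market to one bandit problem per firm, followed by a choice between the two resulting offers. We show that this last step cannot be made simple. Suppose that all varieties satisfy monotonicity and single-crossing, and that each firm's offer follows a known cutoff rule. With the data and the discount factor written in binary, it is still EXPTIME-complete to decide whether equilibrium attains nearly all of the first-best surplus or only about half of it. One half is the worst possible. The first best, in contrast, has a fully polynomial approximation scheme. We also show that, with only seventeen varieties, the trading firm can change arbitrarily often as the prior rises.

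---

When firms sell experience goods to the same consumer, or bid for the same worker, each transaction is also an experiment. If its outcome bears on a common unknown, such as the worker's ability, the market faces a bandit with dependent arms, and different firms control different arms. A Minneapolis Fed working paper, cited below as DA, analyzes such a market with two firms. It shows that each firm offers the variety that solves a *firm-specific planning problem*. The consumer's choice between the offers then solves a *restricted planning problem* with only two actions.

DA draws two further conclusions. The first, in its Corollary 2, is that the traded variety is monotone in the prior when all varieties together satisfy monotonicity and single-crossing. The second, suggested in its closing section, is that the reduction gives a simple way to compute equilibria. We ask how far the reduction can be taken in either direction.

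We grant it the most favorable conditions. Both firm-specific problems have monotone solutions, and these solutions are supplied with the input. Our main result is that it is nevertheless EXPTIME-complete to tell an almost efficient market from one that loses almost half of the surplus. The same instances make it EXPTIME-hard to name the firm that trades first. This excludes polynomial-time algorithms without any unproved assumption. If the effective horizon $1/(1-\delta)$ is written in unary, the problem is PSPACE-complete. Throughout, rewards are positive, prices may have either sign, and equilibrium is exact.

Two comparisons put this result in perspective. First, the best static reward always estimates equilibrium surplus within a factor of two, so no polynomial-time algorithm improves on this trivial estimate by a constant factor. Second, we prove that the value of every single-agent problem in the model can be approximated to relative error $\zeta$ in time polynomial in the input length and $1/\zeta$. The difficulty thus comes from dividing the arms between two owners.

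The proof shows that the market can run a program, with the public belief as its memory. A three-line program that tests parity already gives a market in which the trading firm alternates as often as we wish. This refutes the second assertion of DA's Corollary 2 as stated.

Our work is related to two literatures. In the literature on experimentation in markets, Bergemann and Välimäki (1996) introduce cautious equilibrium and prove efficiency when each firm controls one independent arm. Felli and Harris (1996) study a related labor market. DA allows many dependent arms and shows by example that efficiency can fail. We determine the largest possible loss and the difficulty of detecting it. We know of no earlier complexity lower bound for this market.

In the literature on complexity, Papadimitriou and Tsitsiklis (1987) prove PSPACE-hardness for partially observed control, using many hidden states. Hązła, Jadbabaie, Mossel, and Rahimian (2019) prove PSPACE-hardness of Bayesian inference with a binary state, using many privately informed agents. Daskalakis, Golowich, and Zhang (2023) and Farina, Kontogiannis, Panageas, and Pollatos (2026) prove PPAD-hardness for finite Markov games whose transitions they are free to design. Here there is one hidden bit, all information is public, and the only law of motion is Bayes' rule.

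Closest in technique are the EXPTIME lower bounds of Jurdziński, Laroussinie, and Sproston (2008) for countdown games and of Haase and Kiefer (2015) for exact probability thresholds in decision processes with a counter. From this line of work we take the idea of storing a machine's tape in a counter. To obtain a constant gap we use the interactive proofs of Fortnow and Lund (1993) and Shamir (1992), in the spirit of Condon, Feigenbaum, Lund, and Shor (1997). Our main technical contribution is to make optimizing firms offer exactly the experiments that operate the counter.

## 1 Experimentation by a Planner

We first describe the single-agent problem and show that it is easy to approximate.

### 1.1 Setup

Time is $t=0,1,\dots$, the discount factor is $\delta\in(0,1)$, and payoffs are multiplied by $1-\delta$. A fixed state is either low or high, and $p$ is the probability that it is high. There are finitely many actions. Action $k$ succeeds with probability $\alpha_k$ in the high state and $\beta_k$ in the low state, independently across periods given the state. It pays $y_k^+$ after a success and $y_k^-$ after a failure, where $y_k^+>y_k^->0$.

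Let $\ell_k$ and $h_k$ be the expected rewards in the low and high states. The static reward is $y(p,k)=(1-p)\ell_k+ph_k$. Write $E_kW(p)$ for the expectation of $W$ at the posterior after action $k$, and put

$$T_kW(p)=(1-\delta)y(p,k)+\delta E_kW(p).$$

The value $V$ is the unique bounded solution of $V=\max_kT_kV$. With $Y(p)=\max_ky(p,k)$, positivity of rewards gives

$$Y(p)\le V(p)\le(1-p)\max_k\ell_k+p\max_kh_k\le2Y(p).\tag{1}$$

### 1.2 The Key Assumptions

DA imposes two conditions. *Monotonicity* requires $\alpha_k\ge\beta_k$ for all $k$. *Single-crossing* requires an ordering of the actions along which $h_k$ strictly increases and $\ell_k$ strictly decreases. We call this the static order.

DA's Proposition 3 asserts that these conditions make the optimal action monotone in $p$. We do not rely on it, because the passage from its equation (33) to (35) evaluates at the prior indicator functions that belong at the posteriors. Wherever we need a monotone policy, we verify it directly.

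### 1.3 Approximating the Planner's Value

In computational statements all data, including $\delta$ and $p$, are rational numbers written in binary unless we say otherwise.

**Proposition 1.** *For any finite set of actions and any $\zeta\in(0,1)$, the value $V(p)$ can be computed to relative error $\zeta$ in time polynomial in the input length and $1/\zeta$.*

The proof is in the Supplementary Appendix. It rests on the fact that a planner can collect signals in batches and use them later.

## 2 Experimentation in a Duopoly

We now divide the actions, called varieties, between two firms. After relating equilibria to planning problems, we state the main result, interpret it, and prove it.

### 2.1 Setup

In each period, firms $f=A,B$ simultaneously offer one of their own varieties $k$ together with an expected current payoff $R\in\mathbb R$ for the consumer. The consumer accepts at most one offer. The chosen firm receives $y(p,k)-R$, and everyone observes the outcome. In a labor market $R$ is the wage. In a product market it is expected utility net of the price.

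A *Markov perfect equilibrium* consists of pure strategies and bounded value functions $V^A,V^B,V^C$ that satisfy each player's Bellman equation at every prior. Offers depend on $p$, and the consumer's choice depends on $p$ and the offers. Such an equilibrium is *cautious* if, whenever one firm trades, the other would be equally well off were its own offer accepted. We call a cautious Markov perfect equilibrium simply an *equilibrium*. Its *surplus* is $\Sigma=V^A+V^B+V^C$.

DA formally bounds prices and has an indifferent consumer randomize, but its analysis treats the bounds as slack and lets an indifferent consumer choose a particular firm. We therefore leave prices unrestricted and make tie-breaking part of the consumer's strategy.

### 2.2 Analysis of Equilibrium

Let $W^f$ be the planner's value when only firm $f$'s varieties are available. Let $W^P$ be the first-best value, and define $Y$ using all varieties. Given optimal policies $k^A(\cdot)$ and $k^B(\cdot)$ for the two firm-specific problems, the restricted planning problem is

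$$W^*(p)=\max_{f\in\{A,B\}}T_{k^f(p)}W^*(p).\tag{2}$$

Part (b) below is DA's Proposition 4, supplemented by an existence argument and a condition that secures the consumer's participation.

**Proposition 2.** *(a) In every Markov perfect equilibrium, $Y\le\Sigma\le W^P\le2Y$.*

*(b) Suppose $W^A+W^B>W^P$ at every prior. Then an equilibrium exists. In every equilibrium the offered varieties solve the firm-specific problems, $\Sigma=W^*$, and the trading firm attains the maximum in (2).*

**Proof:** Put $U^f=V^f+V^C$. Describe an offer by its variety $k$ and by the consumer's value from accepting it, $u=(1-\delta)R+\delta E_kV^C$. If it is accepted, the firm's value is $T_kU^f-u$.

(a) Any offer with $u>V^C$ is accepted. Hence $U^f\ge T_kU^f$ for each of $f$'s varieties, and iteration gives $U^f\ge W^f$. A firm can also make an unacceptable offer, so $V^f\ge\delta\inf V^f$, and thus $V^f\ge0$. It follows that $\Sigma\ge\max(W^A,W^B)\ge Y$. At each prior, either $\Sigma=T_k\Sigma$ for the traded variety, or there is no trade and $\Sigma=0$. So $\Sigma\le W^P$, and (1) completes the chain.

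(b) In any equilibrium, $V^C=U^A+U^B-\Sigma\ge W^A+W^B-W^P>0$. The consumer therefore strictly prefers trading to waiting. Say that $A$ trades at $p$. Firm $B$'s offer must also be worth $V^C$, since otherwise $A$ could offer less. Then $U^A=T_{k^A}U^A$ at $p$, and cautiousness gives $U^B=T_{k^B}U^B$ at $p$.

These equalities hold at every prior. With the inequalities in (a), they show that $U^f=W^f$ and that both offered varieties are optimal. Firm $A$ could let $B$ trade, so $V^A\ge\delta E_{k^B}V^A$. Adding $U^B=T_{k^B}U^B$ gives $T_{k^A}\Sigma=\Sigma\ge T_{k^B}\Sigma$, which is (2).

For existence, fix optimal policies $k^A,k^B$ and set

$$V^A=W^*-W^B,\qquad V^B=W^*-W^A,\qquad V^C=W^A+W^B-W^*>0.$$

Let each firm offer $k^f(p)$ with $u=V^C(p)$, and let the consumer break ties in favor of a maximizer in (2). If accepted, firm $f$'s offer gives it $W^f-V^C=V^f$, and no acceptable offer gives it more. If its rival $g$ trades, it receives $\delta E_{k^g}V^f=T_{k^g}W^*-W^g\le V^f$, with equality when $g$ is a maximizer. These strategies thus form an equilibrium. *Q.E.D.*

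### 2.3 The Complexity of Equilibrium

Call a market *regular* if it has three properties.

1. The varieties of the two firms, taken together, satisfy monotonicity and single-crossing.
2. $W^A+W^B>W^P$ at every prior.
3. For each firm, rational cutoffs divide $[0,1]$ into one interval per variety, in the static order. In the firm-specific problem each variety is optimal exactly on its closed interval, and $W^f$ is affine there.

The description of a regular market includes these cutoffs and the functions $W^A$ and $W^B$. From now on, $\gamma$ is the reciprocal of an integer that is at least 20.

**Proposition 3.** *Fix $\gamma$. Consider regular markets in which firm $B$ has two varieties, with a prior $p$ at which $2-4\gamma\le W^P(p)\le2$. It is EXPTIME-complete to distinguish the following two cases:*

*(a) in every equilibrium, $A$ trades at $p$ and $\Sigma(p)\ge2-5\gamma$;*

*(b) in every equilibrium, $B$ trades at $p$ and $\Sigma(p)\le1+3\gamma$.*

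*If $1/(1-\delta)$ is an integer written in unary, the problem is PSPACE-complete.*

**Corollary 1.** *The estimate $v=Y(p)$ always satisfies $v\le\Sigma(p)\le2v$. For each $\kappa<2$ there is $c>0$ such that no deterministic algorithm, running in time $O(2^{L^c})$ on regular markets of description length $L$, always finds $v$ with $v\le\Sigma(p)\le\kappa v$ for some equilibrium.*

**Proof:** The first claim is Proposition 2(a). For the second, choose $\gamma$ with $\kappa(1+3\gamma)<2-5\gamma$. Such a $v$ then separates the two cases of Proposition 3, and the time hierarchy theorem applies. *Q.E.D.*

#### 2.3.1 Interpretation

In our markets, all of $A$'s varieties are nearly safe and pay about 1. Both of $B$'s varieties pay little in the low state and much in the high state, and they average about 1 at the initial prior. One of them is a test that reveals the state. Running it almost doubles the surplus, because it tells the consumer which firm to use.

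That gain does not enter $B$'s firm-specific problem, and $B$ offers the test only above a cutoff slightly higher than the initial prior. The market must steer the belief across this cutoff with whatever experiments are on offer. It cannot collect signals in advance, as a planner can, because each variety is available only on its own interval. Whether the belief can be steered across will be equivalent to whether a program accepts.

#### 2.3.2 Markets That Run Programs

A *counter program* consists of an integer $Z\ge1$ and a partition of $\{0,\dots,Z-1\}$ into $n$ intervals, called blocks. Each block $i$ is either *accepting* or carries three integer shifts $s_i^{-1},s_i^0,s_i^1$. Each shift translates the block into $\{0,\dots,Z-1\}$.

At a point $z$ in a nonaccepting block $i$, a controller makes one of two moves. She may *skip*, moving to $z+s_i^0$. Or she may *toss*, moving to $z+s_i^{-1}$ or $z+s_i^1$ with equal probability. Let $\rho_Q(z)$ be the largest probability of reaching an accepting block within $Q$ moves, and let $\rho(z)=\sup_Q\rho_Q(z)$. Call $z$ *forced* if its block is accepting or has three equal shifts.

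**Proposition 4.** *Given a counter program, an integer $Q\ge1$, and $\gamma$, one can compute in polynomial time a regular market in which $A$ has $3n+6$ varieties, $B$ has two, and $1-\delta=\gamma/(3Q+3)$. There are priors $p(0)<\dots<p(Z-1)$, each computable in polynomial time, such that for every forced $z$ and in every equilibrium:*

*(i) $2-4\gamma\le W^P(p(z))\le2$;*

*(ii) $1+\rho_Q(z)-4\gamma\le\Sigma(p(z))\le1+\rho(z)+2\gamma$;*

*(iii) $A$ trades at $p(z)$ if $\rho_Q(z)\ge1/2$, and $B$ trades at $p(z)$ if $\rho(z)\le\gamma^2/(12Q+12)$.*

The programs to which we apply this result come from the next lemma, proved in the Supplementary Appendix.

**Lemma 1.** *Fix $\gamma$ and a language in EXPTIME. From any input word one can compute in polynomial time a counter program, a forced point $z$, and an integer $Q$ with the following property. If the word is in the language, then $\rho_Q(z)\ge1-\gamma$. Otherwise $\rho(z)\le\gamma^2/(12Q+12)$. For a language in PSPACE, $Q$ can be taken polynomial in the length of the word.*

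**Proof of Proposition 3:** Both lower bounds follow by applying Proposition 4 to the program of Lemma 1.

For the upper bounds it suffices to approximate $W^*(p)$ within $\gamma$ under one rule for breaking ties at the cutoffs. The expected reward in any period is at most $2Y(p)\le4$. We may therefore truncate (2) after $t^*$ periods, where $t^*=\lceil4/(\gamma(1-\delta))\rceil$. With $J$ varieties in all, the belief is determined by $2J$ counts of successes and failures, each at most $t^*$. Backward induction on these counts takes exponential time. Depth-first evaluation of the decision tree takes space polynomial in $t^*$ and the input length. *Q.E.D.*

#### 2.3.3 The Formal Argument

We now prove Proposition 4. We first prescribe each firm's signals, cutoffs, and value function, and then solve for rewards that make them optimal. This inverse approach is in the spirit of Boldrin and Montrucchio (1986). The difficulty here is that rewards must be affine in the belief and satisfy single-crossing, while $\delta$ is close to one.

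Set

$$1-\delta=\frac{\gamma}{3Q+3},\quad N=3n+5,\quad S=\frac{3N}{1-\delta},\quad D=3Z,\quad M=\frac{4SD}{1-\delta},$$

$$\nu=\frac{\gamma(1-\delta)}{20},\qquad\bar t=\frac1{\nu(1-\delta)},\qquad\varepsilon=\frac{\nu}{200M^2\bar t^{\,2}}.$$

All these numbers have polynomially many digits. The numbers $S$, $M$, and $\bar t$ are integers, and $M\ge100Z$.

**Step 1: Coordinates and signals.** Represent a prior $p<1$ by the point $x\in[-1/\varepsilon,\infty)$ with

$$\frac p{1-p}=\frac\gamma{1-\gamma}(1+\varepsilon x).$$

Then $|p/\gamma-1|\le2\varepsilon|x|$. Represent a function $W(p)$ by $w(x)=W(p)/(1-p)$. Affine functions of $p$ correspond to affine functions of $x$. For these, $W(0)=w(-1/\varepsilon)$, and $W(1)$ is a fixed positive multiple of the slope of $w$.

An outcome with likelihood ratio $1+\varepsilon d$ moves $x$ to

$$\phi_d(x)=x+d(1+\varepsilon x).$$

We use five kinds of signal. For a continuous piecewise affine $w$ with $w(-1/\varepsilon)=0$ and final slope $w'(\infty)$, Bayes' rule gives the following expectation operators in the new coordinates.

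| Signal | $(\alpha,\beta)$ | $Ew(x)$ |
|---|---|---|
| idle | $(\tfrac12,\tfrac12)$ | $w(x)$ |
| lift by $d>0$ | $(1,\ 1/(1+\varepsilon d))$ | $w(\phi_d(x))/(1+\varepsilon d)$ |
| coin | $(\tfrac12(1+\varepsilon D),\ \tfrac12)$ | $\tfrac12w(\phi_D(x))+\tfrac12w(\phi_{-D}(x))$ |
| drop | $(\varepsilon M,\ 0)$ | $w(\phi_{-M}(x))+M(1+\varepsilon x)\,w'(\infty)$ |
| test | $(1,0)$ | $(x+1/\varepsilon)\,w'(\infty)$ |

A lift moves $x$ to $\phi_d(x)$ unless it fails, which reveals the low state. A drop moves $x$ to $\phi_{-M}(x)$ unless it succeeds, which reveals the high state.

**Step 2: Cells.** We assign each variety an interval of $x$, its *cell*. Firm $B$ has a drop with cell $x\le3M$ and a test with cell $x\ge3M$. Firm $A$ has the following varieties.

- An idle variety has cell $x\le-M-D-\tfrac12$.
- For each $e\in\{-1,0,1\}$ and each block $i=\{a,\dots,b\}$, a lift has cell $-M+eD+[a-\tfrac12,b+\tfrac12]$. It lifts by $5M$ if the block is accepting and by $M-eD+s_i^e$ otherwise.
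- A coin has cell $[-1,Z]$.
- A lift by $\varepsilon$ has cell $[Z,\infty)$.
- Three gaps remain. The closure of each is the cell of a lift by $2M$.

Number $A$'s cells $I_0,\dots,I_N$ from left to right, and let $c_k$ be the left endpoint of $I_k$. Thus $I_{N-1}$ is the coin cell, and $I_{N-2}=[-M+4Z-\tfrac12,-1]$ is the third gap.

For $1\le k\le N-2$, variety $k$ lifts by some $d_k\in[M-4Z,5M]$. For $|x|\le2M$ we have $|\phi_{d_k}(x)-x-d_k|<1/4$. Two facts follow.

- **(F1)** $\phi_{d_k}$ maps $I_k$ into $I_{N-1}$ if the cell comes from a nonaccepting block, and into $I_N$ otherwise.
- **(F2)** For $x\ge c_1$, we have $\phi_{d_k}(x)\ge\phi_{d_k}(c_1)\ge-7Z-1>c_{N-2}$.

**Step 3: Value functions.** For firm $B$ take $w(x)=(x-3M)^+$. For firm $A$ let $w$ be continuous, zero on $I_0$, and affine with slope $\sigma_k$ on $I_k$, where $\sigma_0=0$ and

$$\sigma_k=S-2-3(N-2-k)\quad(1\le k\le N-2),\qquad\sigma_{N-1}=S-1,\qquad\sigma_N=S.$$

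This function is convex, and $\sigma_1=\delta S+7$. For each variety put $G_k=w-\delta E_kw$, using its owner's $w$. We claim that there is an affine function $g_k$ such that

$$G_k\ge(1-\delta)g_k,\quad\text{with equality exactly on the cell of }k.\tag{3}$$

Each $G_k$ is continuous and piecewise affine, and derivatives below are taken away from kinks. For (3) it suffices that $G_k'$ be constant on the cell, smaller to its left, and larger to its right.

*Varieties $0$ and $N$.* We have $G_0=(1-\delta)w$, so $g_0=0$ works. Any lift satisfies $G'(x)=w'(x)-\delta w'(\phi_d(x))$. For variety $N$ this equals $(1-\delta)S$ on $I_N$. To the left of $I_N$ it is at most $(1-\delta)w'(x)<(1-\delta)S$.

*Varieties $1\le k\le N-2$.* By (F1), $G_k'=\sigma_k-\delta\lambda_k$ on $I_k$, where $\lambda_k\in\{S-1,S\}$ and $\lambda_{N-2}=S$. We compare this with the derivative elsewhere.

- On $I_0$, we have $G_k'\le0<\sigma_k-\delta S$.
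- On $I_j$ with $1\le j<k$, (F2) gives $G_k'\le\sigma_k-3-\delta(S-2)<\sigma_k-\delta S$.
- To the right of $I_k$, we have $G_k'\ge\sigma_{k+1}-\delta S>\sigma_k-\delta\lambda_k$. The last inequality uses $\sigma_{k+1}-\sigma_k=3$ if $k<N-2$, and $\lambda_k=S$ if $k=N-2$.

*The coin.* Write $w=w_0+\psi+\chi$. Here $w_0$ is the affine extension of $w$ from the coin cell, $\psi(x)$ is the distance from $x$ to that cell, and

$$\chi(x)=\sum_{j=1}^{N-2}(\sigma_j-\sigma_{j-1})(c_j-x)^+.$$

The coin moves $x$ by $\pm\Delta$, where $\Delta=D(1+\varepsilon x)$. Put $q(x)=D(1+\varepsilon x)-(Z+1)/2$ and $(1-\delta)g_{N-1}=(1-\delta)w_0-\delta q$. Then

$$G_{N-1}-(1-\delta)g_{N-1}=\psi+\chi-\delta\,[E(\psi+\chi)-q].\tag{4}$$

Suppose first that $x\ge-M/2$. Then $\chi(x)=E\chi(x)=0$ and $\Delta\ge Z+1$. With $\Delta$ held fixed, the function $x'\mapsto\tfrac12[\psi(x'+\Delta)+\psi(x'-\Delta)]$ is 1-Lipschitz and equals $\Delta-(Z+1)/2$ on the coin cell. Hence $E\psi\le q+\psi$, with equality on the cell. So (4) vanishes on the cell and is at least $(1-\delta)\psi>0$ off it.

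Suppose next that $x<-M/2$. Then $0\le\Delta\le D$ and $q\ge-D$. Since $\psi+\chi$ is $(S-1)$-Lipschitz, (4) is at least $(1-\delta)(M/2-1)-SD>0$.

*Firm $B$.* For the drop take $(1-\delta)g=-\delta M(1+\varepsilon x)$. The slack in (3) is $w(x)-\delta w(\phi_{-M}(x))$, which vanishes for $x\le3M$ and is at least $(1-\delta)w(x)$ everywhere. For the test take $(1-\delta)g=x-3M-\delta(x+1/\varepsilon)$. The slack is $(3M-x)^+$. This proves (3).

**Step 4: Rewards and regularity.** Let $\mu_k$ be the slope of $g_k$ for firm $A$. We have $\mu_0=0$, $\mu_N=S$, and

$$\mu_k=\frac{\sigma_k-\delta\lambda_k}{1-\delta}\quad(1\le k\le N-2),\qquad\mu_{N-1}=S-1-\frac{\delta\varepsilon D}{1-\delta}.$$

In particular $\mu_1\ge7$, $\mu_{N-2}=S-2/(1-\delta)\le S-4$, and $\mu_{N-1}\in[S-2,S-1]$. Consecutive slopes among varieties $1,\dots,N-2$ rise by at least $(3-\delta)/(1-\delta)$. Thus $\mu_{k+1}-\mu_k\ge1$ for all $k$.

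Each cell $I_k$ contains a point with $|x|\le2M$. At that point both $w$ and $E_kw$ lie in $[0,10MS]$. Therefore $|g_k(0)|\le12MS/(1-\delta)\le M^2$, and

$$g_k(-1/\varepsilon)-g_{k+1}(-1/\varepsilon)\ge1/\varepsilon-2M^2>0.$$

Let $\hat g_k(p)$ be the affine function of $p$ that $g_k$ represents. We have shown that $\hat g_k(1)$ strictly increases and $\hat g_k(0)$ strictly decreases along $A$'s varieties. The formulas in Step 3 show the same for $B$'s drop followed by its test.

Choose a rational $\eta>0$, with polynomially many digits, such that $|\eta\hat g_k|\le\nu\varepsilon^2/10$ on $[0,1]$ for all varieties. With $\bar y(p)=\gamma+p/\gamma$, define

$$y(p,k)=\begin{cases}1+\eta\hat g_k(p)&\text{for firm }A,\\ \bar y(p)+\eta\hat g_k(p)&\text{for firm }B.\end{cases}\tag{5}$$

These static rewards arise from positive realized rewards. Let the idle variety pay $3/2$ or $1/2$. Every other variety has $h_k>\ell_k$ and $\alpha_k>\beta_k$. Following DA's equation (25), we set

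$$y_k^-=\ell_k-\beta_k\frac{h_k-\ell_k}{\alpha_k-\beta_k},\qquad y_k^+=y_k^-+\frac{h_k-\ell_k}{\alpha_k-\beta_k}.$$

For firm $A$ we have $\alpha_k-\beta_k\ge\varepsilon^2/2$, so $y_k^-\ge1-\nu$. For firm $B$ we have $\beta_k=0$, so $y_k^-\ge\gamma-\nu$.

Ordering $A$'s varieties first, then the drop, then the test, gives property 1 of a regular market. By (3), and by continuity at $p=1$, the firm-specific Bellman equations are solved by

$$W^A=1+\eta(1-p)w(x),\qquad W^B=\bar y(p)+\eta(1-p)w(x),$$

each with its own $w$. Each variety is optimal exactly on its cell, and at $p=1$ only the firm's highest variety is optimal. This is property 3. Finally, $W^A\ge1$ and $W^B\ge\bar y$, while (1) gives

$$W^P(p)\le1-p+p(\gamma+1/\gamma+\nu).\tag{6}$$

Hence $W^A+W^B-W^P\ge\gamma-\nu>0$, which is property 2. By Proposition 2, it remains only to study the restricted planner's choice of firm.

**Step 5: The path of beliefs.** Write $(j,e,z)$ for the integer $jM+eD+z$, where $e\in\{-1,0,1\}$ and $0\le z<Z$. Let $p(z)$ be the prior at $x=(-1,0,z)$. We claim that, up to date $\bar t$ and until the state is revealed, $x_t$ stays within $1/4$ of an integer position that moves as follows.

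| Position | Trade with $A$ | Trade with $B$ |
|---|---|---|
| $j\le-2$ | stay | $j\to j-1$ |
| $j=-1$, $z$ in nonaccepting block $i$ | go to $(0,0,z+s_i^e)$ | $j\to-2$ |
| $j=-1$, $z$ accepting | $j\to4$ | $j\to-2$ |
| $j=0$, $e=-1$ | $j\to2$ | $j\to-1$ |
| $j=0$, $e=0$ | $e\to\pm1$ by the coin | $j\to-1$ |
| $j=0$, $e=1$; or $j\in\{1,2\}$ | stay | $j\to j-1$ |
| $j=4$ | stay | state revealed |

Indeed, every listed position is at distance at least $1/2$ from every cutoff. While the error is below $1/4$, the offers are therefore those of Step 2 at the integer position. Each integer step has size at most $5M$, so $|x_t|\le7M\bar t$. Each period then adds at most $35\varepsilon M^2\bar t$ to the error, and the total is at most $35\varepsilon M^2\bar t^{\,2}<1/4$. Induction proves the claim. At these dates we also have

$$|\bar y(p_t)-(1+\gamma)|\le2\varepsilon|x_t|\le\nu.\tag{7}$$

From $(0,0,z)$, trading with $B$ and then $A$ executes a skip. Trading with $A$, $B$, $A$ executes a toss. If $z$ is accepting, trading with $B$, $A$, $B$ runs the test.

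No other sequence does better. Conditional on the low state, the coin is fair, a drop never succeeds, and a lift fails with probability at most $5\varepsilon M$. Define a function $\Phi$ on positions as follows. It is 0 if $j\le-2$. Otherwise it is 1 if $z$ is accepting. If $z$ lies in a nonaccepting block $i$, it is $\rho(z)$ at $(0,0,z)$ and $\rho(z+s_i^e)$ at the other positions.

Positions with $j\in\{1,2\}$ are reached only with $e=-1$. Also, $\rho(z)$ is at least the expected value of $\rho$ after either move. The table thus shows that $\Phi$, stopped at revelation and set to zero after a failed lift, is a supermartingale in the low state under every rule. Hence $j=4$ is reached with conditional probability at most $\rho(z)$. The belief can become zero only in the low state, through the test or a failed lift. Starting from $p(z)$, therefore,

$$\Pr(p_{\bar t}=0)\le\rho(z)+5\varepsilon M\bar t\le\rho(z)+\nu.\tag{8}$$

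If the first trade is with $B$, this probability is zero.

**Step 6: Payoffs.** Let $p_0=p(z)$. Since $\bar y(p_t)$ is a martingale, (5) shows that the payoff of any rule is within $\nu$ of $\bar y(p_0)+\Gamma$, where

$$\Gamma=(1-\delta)\,\mathbb E\sum_{t\ge0}\delta^t\,\mathbf 1\{A\text{ trades at }t\}\,(1-\bar y(p_t)).$$

The factor $1-\bar y(p_t)$ is always below 1. It equals $1-\gamma$ at $p_t=0$ and is negative at $p_t=1$. At all other beliefs reached by date $\bar t$, it is within $\nu$ of $-\gamma$, by (7).

*Upper bound.* Since $\delta^{\bar t}\le e^{-1/\nu}\le\nu$, inequality (8) gives

$$\Gamma\le\rho(z)+2\nu-(1-\delta)(\gamma-\nu)\,\mathbf 1\{A\text{ trades at }0\}.\tag{9}$$

Hence $W^*(p_0)\le1+\gamma+\rho(z)+4\nu\le1+\rho(z)+2\gamma$.

*Lower bound.* Execute an optimal $Q$-move strategy of the program, and run the test if it reaches an accepting block. The first move, from $(-1,0,z)$, is necessarily a skip. This costs nothing because $z$ is forced. Trade with $A$ forever once the belief is 0. Trade with $B$ forever once the belief is 1 or the strategy has used its $Q$ moves without success.

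The procedure takes at most $3Q+3\le\bar t$ periods, and $\delta^{3Q+3}\ge1-\gamma$. The low state has probability at least $1-2\gamma$. In that state the procedure brings the belief to 0 with probability at least $\rho_Q(z)$, since a failed lift only does so sooner. Thus

$$\Gamma\ge(1-2\gamma)(1-\gamma)^2\rho_Q(z)-2\gamma^2\ge\rho_Q(z)-4\gamma-2\gamma^2.$$

Because $\gamma\ge2\nu+2\gamma^2$, this completes (ii).

*First best.* An unrestricted planner can run the test at once and obtain $\Gamma=\delta(1-p_0)(1-\gamma)\ge1-4\gamma$. So $W^P(p_0)\ge2-4\gamma$. By (6) and (7), $W^P(p_0)\le2+\nu-p_0(1-\gamma-\nu)\le2$. This proves (i).

*The first trade.* A rule that starts with $B$ has $\Gamma\le\nu$ and so earns at most $1+2\gamma$. If $\rho_Q(z)\ge1/2$, this is below the lower bound in (ii), so $A$ trades.

Now suppose $\rho(z)\le\gamma^2/(12Q+12)=5\nu$. Since $(1-\delta)\gamma=20\nu$, (9) shows that a rule starting with $A$ earns at most $\bar y(p_0)-11\nu$. Always trading with $B$ earns at least $\bar y(p_0)-\nu$. So $B$ trades. This proves (iii) and completes the proof of Proposition 4. *Q.E.D.*

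### 2.4 An Application: Turnover in the Labor Market

Read the varieties as jobs and the state as the worker's ability. In our markets both of $B$'s jobs rank above all of $A$'s in the static order. If the assigned job were monotone in the prior, the employer would change at most once as the worker's reputation rose.

**Corollary 2.** *For every $\gamma$ and every $Z\ge3$, there is a regular market with fifteen jobs at $A$ and two at $B$, and priors $p(0)<\dots<p(Z-1)$, with the following property in every equilibrium. At even $z$, firm $A$ employs the worker and surplus is at least $2-4\gamma$. At odd $z$, firm $B$ employs the worker and surplus is at most $1+2\gamma$. At all these priors, first-best surplus is at least $2-4\gamma$.*

**Proof:** Use three blocks. Let $\{0\}$ be accepting, let $\{1\}$ have all shifts equal to 0, and let $\{2,\dots,Z-1\}$ have all shifts equal to $-2$. Every point is forced. With $Q=Z$, we have $\rho_Q(z)=1$ for even $z$ and $\rho(z)=0$ for odd $z$. Apply Proposition 4. *Q.E.D.*

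The number of intervals in the equilibrium assignment thus has no bound in terms of the number of jobs, even though each firm's offer is monotone. The example also shows that the efficiency guarantee of one half in Proposition 2 cannot be raised. Finally, take an even $z$ with $0<z<Z-1$. A public signal that splits $p(z)$ into $p(z-1)$ and $p(z+1)$ moves the belief by less than $\varepsilon$, yet it destroys almost half of the surplus.

These patterns do not require negative wages. Adding a constant to all outputs adds the same constant to every equilibrium wage offer, and it preserves regularity and the choice of employer. For a large constant all wage offers are positive. Our conclusions about who employs the worker survive this change, although the ratio of two does not.

## 3 Conclusion

The reduction of equilibrium to planning problems characterizes allocations, but it yields neither a partition with one interval per variety nor an efficient algorithm. In regular markets, surplus lies between the best static reward and twice that amount. Telling the two ends of this range apart is EXPTIME-complete, although the first best is easy to approximate.

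The lower bound is a worst-case statement about exact equilibrium. Our hard markets have many varieties at one firm, patient agents, exponentially close cutoffs, exponentially small payoff differences within each firm, and one rare but large reward. We have not determined the complexity when the number of varieties is fixed, or when firms are content with approximately optimal offers.

## Supplementary Appendix

### Proof of Proposition 1

Let there be $J$ actions. If $p\in\{0,1\}$, then $V(p)=Y(p)$. Otherwise, keep the signals, replace the prior by $1/2$, and replace $(\ell_k,h_k)$ by $((1-p)\ell_k,\ ph_k)/Y(p)$. This divides the payoff of every history-dependent rule by $2Y(p)$. Expected rewards now lie in $[0,1]$ and the value is at least $1/2$, so an additive error of $O(\zeta)$ suffices.

*Batching.* Let $b=1+\lfloor\zeta/(J(1-\delta))\rfloor$. Let $V_b\le V$ be the value when actions must be played in batches of $b$ periods. We use a queueing simulation like that of Joulani, György, and Szepesvári (2013) for delayed feedback.

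Run an optimal unrestricted rule virtually. When it calls for action $k$, give it the oldest unused signal from $k$. If there is none, first play a batch of $k$. Given the state, the virtual run has the correct distribution.

After each call is served, at most $b-1$ signals from each action are unused. The signal used at virtual date $t$ was therefore generated by real date $t+J(b-1)$. Distinct calls are matched to distinct real plays, and rewards are nonnegative. Hence

$$V_b\ge\delta^{J(b-1)}V\ge(1-\zeta)V.$$

*Discretizing.* The batched problem has binomial signals and discount factor $\delta^b\le e^{-\zeta/J}$, so $1-\delta^b\ge\zeta/(2J)$. Its value is a supremum of affine functions with values in $[0,1]$, and so it is 1-Lipschitz.

As in Lovejoy (1991), replace each posterior by a mean-preserving lottery over the adjacent points of a uniform grid. Take a grid with $O(J/\zeta^2)$ points that contains $1/2$ and has mesh at most $\zeta^2/J$. The replacement changes the one-step expectation of $V_b$ by at most the mesh. It therefore changes the fixed point by at most $2\zeta$.

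The resulting finite problem can be solved to error $O(\zeta)$ by polynomially many steps of value iteration. For this it suffices to know $\delta^b$ and the transition probabilities to an accuracy $O(\xi)$, where $\xi$ is a fixed power of $\zeta/(2J)$. Repeated squaring with rounding gives $\delta^b$.

*Transition probabilities.* The grid points 0 and 1 are absorbing. At any other point, a transition probability is a mixture of two expectations, taken under the binomial laws with parameters $(b,a)$ for $a\in\{\alpha_k,\beta_k\}$. The integrand is a tent function of the posterior. Because the posterior is monotone in the number of successes, the integrand has total variation at most 2. It thus suffices to replace each binomial law by one whose distribution function is uniformly within $O(\xi)$.

If $a\in\{0,1\}$, the law is a point mass. If $ba(1-a)\ge\xi^{-2}$, the Berry–Esseen theorem gives the distribution function within $O(\xi)$ by normal approximation. In the remaining case, the count of the rarer outcome has mean below $2\xi^{-2}$, so it exceeds $2\xi^{-3}$ with probability at most $\xi$. The probabilities of the smaller counts can be computed one by one using logarithms.

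In each case we can evaluate the distribution function within $O(\xi)$ in polynomial time. Bisection then finds $O(1/\xi)$ equally spaced approximate quantiles, and the uniform law on them is the required replacement. At each such count, either the posterior is 0 or 1, or its log odds is an integer combination of logarithms of known rationals. It can be computed to the required precision in polynomial time. *Q.E.D.*

### Proof of Lemma 1

In a *public-coin interactive proof*, a verifier tosses fair coins and receives bits from a prover who sees the whole history. On a word in the language, some prover makes it accept with probability at least $2/3$. On any other word, no prover makes it accept with probability above $1/3$. We use two theorems.

- Every language in EXPTIME has such a proof with a verifier that uses polynomial space and exponential time (Fortnow and Lund 1993).
- Every language in PSPACE has such a proof with a verifier that uses polynomial time (Shamir 1992).

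Repeat the protocol sequentially, reusing space, and take a majority vote. We obtain a verifier with $m$ bits of memory, initially zero, that halts within $\tau\le2^m$ steps and errs with probability at most $2^{-3m}$. Here $\tau$ is a power of two. The number $m$ is polynomial in the length of the word and may be taken larger than any given constant. In the PSPACE case $\tau$ is also polynomial.

Fix the word, and record the machine's control state and head positions in a *label*. There are polynomially many labels. We may assume that each step tosses a coin, receives a bit, halts, or accesses one memory bit named by the label. In an access, the bit read determines the bit written and the next label.

*Instructions.* Encode a label $a$ and a register $r\in\{0,\dots,2^m-1\}$ as $z=a2^m+r$. Add a trap label, whose shifts are zero, and an accepting label. Each of the following instructions takes one move and a bounded number of blocks.

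- Compare $r$ with a constant. Depending on the answer, add a constant to $r$ and jump to a label. Go to the trap if $r$ would leave its range.
- Let the controller choose between two labels. A skip selects one, and both outcomes of a toss select the other.
- Choose between two labels at random. A skip leads to the trap.

*Rounds.* A forced initial move starts a sequence of rounds. Each round begins with $r=0$ and simulates the verifier. The register holds its memory, and the controller acts as prover.

At a memory access, the controller announces the value of the bit. Then $\log_2(2\tau)$ tosses trigger an *audit* with probability $\pi=1/(2\tau)$.

If there is no audit, the simulation proceeds as though the announcement were true. To overwrite bit $j$, announced as $v$, with $v'$, it adds $(v'-v)2^j$ to $r$.

An audit clears the register from the top down. For $i=m-1,\dots,0$, it subtracts $2^i$ if $r\ge2^i$. This discloses the true value of bit $j$. A false announcement leads to the trap. After a true one, the round ends and is *survived*.

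If the simulated verifier rejects, the program goes to the trap. If it accepts, the register is cleared and the round is survived.

After each survived round, a lottery of $\log_2(16\tau)$ tosses awards a point with probability $1/(16\tau)$. The score is kept in the label, and the program accepts at $3m$ points. It has polynomially many blocks and can be written down in polynomial time.

*Words in the language.* Let the controller announce truthfully and follow the best prover. A round and its lottery take $O(m\tau)$ moves, and the round is survived with probability at least $1-2^{-3m}$.

The expected number of lotteries needed for $3m$ points is $48m\tau$. By Markov's inequality, $K=96m\tau/\gamma$ lotteries suffice except with probability at most $\gamma/2$. The probability that one of the first $K$ rounds is not survived is at most $K2^{-3m}$, which is below $\gamma/2$ for large $m$. Hence $\rho_Q(z)\ge1-\gamma$ at the initial point $z$, for an explicit $Q=O(m^2\tau^2/\gamma)$.

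*Words outside the language.* Fix any strategy and any history up to the start of a round. Until the first false announcement or audit, the round is a genuine run of the verifier.

Let $\mathcal H$ be the event that the round reaches an audit or the verifier's acceptance with no false announcement. A genuine run makes at most $\tau$ accesses, so

$$\Pr(\mathcal H)\le\tau\pi+2^{-3m}\le\tfrac34.$$

Outside $\mathcal H$, the round can be survived only if there is a false announcement and the first one escapes audit. The survival probability is therefore at most

$$\Pr(\mathcal H)+(1-\pi)(1-\Pr(\mathcal H))\le1-\frac\pi4=1-\frac1{8\tau}.$$

From the start of any round, the expected number of rounds still to be survived is thus at most $8\tau$. The probability of ever gaining another point is at most $8\tau/(16\tau)=1/2$. It follows that $\rho(z)\le2^{-3m}$. Since $Q=O(m^22^{2m}/\gamma)$, this is at most $\gamma^2/(12Q+12)$ for large $m$. *Q.E.D.*

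## References

[DA] Working paper on multi-armed bandits with dependent arms, with sections "Experimentation by an Individual" and "Experimentation in a Market." Federal Reserve Bank of Minneapolis.

Bergemann, D., and J. Välimäki (1996). Learning and strategic pricing. *Econometrica* 64.

Boldrin, M., and L. Montrucchio (1986). On the indeterminacy of capital accumulation paths. *Journal of Economic Theory* 40.

Condon, A., J. Feigenbaum, C. Lund, and P. Shor (1997). Random debaters and the hardness of approximating stochastic functions. *SIAM Journal on Computing* 26.

Daskalakis, C., N. Golowich, and K. Zhang (2023). The complexity of Markov equilibrium in stochastic games. *COLT*.

Farina, G., A. Kontogiannis, I. Panageas, and V. Pollatos (2026). The complexity of computing coarse correlated equilibria in Markov games with a single controller. arXiv:2607.10897.

Felli, L., and C. Harris (1996). Learning, wage dynamics, and firm-specific human capital. *Journal of Political Economy* 104.

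Fortnow, L., and C. Lund (1993). Interactive proof systems and alternating time-space complexity. *Theoretical Computer Science* 113, 55–73.

Haase, C., and S. Kiefer (2015). The odds of staying on budget. *ICALP*. arXiv:1409.8228.

Hązła, J., A. Jadbabaie, E. Mossel, and M. A. Rahimian (2019). Reasoning in Bayesian opinion exchange networks is PSPACE-hard. *COLT*. arXiv:1809.01077.

Joulani, P., A. György, and C. Szepesvári (2013). Online learning under delayed feedback. *ICML*.

Jurdziński, M., F. Laroussinie, and J. Sproston (2008). Model checking probabilistic timed automata with one or two clocks. *Logical Methods in Computer Science* 4.

Lovejoy, W. (1991). Computationally feasible bounds for partially observed Markov decision processes. *Operations Research* 39.

Papadimitriou, C., and J. Tsitsiklis (1987). The complexity of Markov decision processes. *Mathematics of Operations Research* 12.

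Shamir, A. (1992). IP = PSPACE. *Journal of the ACM* 39.
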